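\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\tsf}[1]{\textsf{#1}}
\newcommand{\Lm}{L^{\mathsf{max}}_n}
\newcommand{\La}{L^{\mathsf{av}}_n}
\newcommand{\Ld}{L^{\mathsf{d}}_n}
\newcommand{\wm}{w^{\mathsf{max}}_n}
\newcommand{\dm}{\delta_{\mathsf{max}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Welfare--Deficit Tradeoff for Demand Response with Many Users and a Single Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a utility company that posts one price to $N$ users and must keep the average consumption of each user above a target. For a normalized welfare loss $\epsilon$, Huang, Walrand and Ramchandran state a bound of order $N\gamma^2TL/\epsilon$ on the total load deficit. Here $\gamma$ measures user heterogeneity, $T$ is the number of slots per day and $L$ is the peak load of a user. We show that their algorithm can exceed this bound by any factor. We then construct the \emph{price shaping algorithm} (\tsf{PSA}), under which \emph{each} user has deficit $O((\tau TL+w\log N)/\epsilon)$ at all times, where $\tau$ is the mixing time of the market and $w$ bounds the consumption noise. The constant is absolute, and without noise the bound does not depend on $N$. A matching lower bound shows that the worst-case dependence on all six parameters is optimal. We also find the exact limiting tradeoff for large populations with finitely many user types.
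\end{abstract}

\section{Introduction}
Dynamic pricing lets a utility company move consumption to hours in which power is cheap. Consumers are more likely to accept it if the amount of load they defer is capped. In this paper, we determine how small a cap can be promised to every member of a large population, when the company steers all of them with one price and gives up little welfare.

Specifically, we work in the model of \cite{hwr}. The company buys power in a day-ahead and a real-time market, owns a renewable source, and posts $T$ prices per day. Each user has a quality-of-usage (QoU) target, and a deficit queue $Q_n$ records how far user $n$ has fallen behind it. The main result of \cite{hwr}, its Theorem~2, concerns an algorithm \tsf{WMA} with a parameter $\eta$. In the notation of Section~\ref{sec:model}, it states that the daily welfare loss is at most $\frac{T^2}{2\eta}\sum_n([\Lm]^2+[\La]^2)$ and that, at all times,
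\begin{equation}\label{eq:old}
\sum_nQ_n\le \dm N\gamma^2\eta+T\sum_n\La .
\end{equation}
Here $\gamma$ bounds the ratio of the planned loads of any two users.

Several lines of work bear on this tradeoff. On the queueing side, \cite{neely07}, \cite{hn} and \cite{hlh} replace the $O(1/\epsilon)$ backlog of Lyapunov optimization by polylogarithmic or nearly square-root bounds for a fixed network, and \cite{qv} obtains the sharp orders for one controlled queue. On the allocation side, \cite{djsw} and \cite{ad} use exponential weights to handle $N$ packing constraints at the cost of a factor $\log N$, which \cite{awy} shows to be necessary for general constraints. \cite{yll} removes Slater's condition from constrained online convex optimization, and \cite{meijer} studies the largest of $N$ backlogs under fixed capacities. These results do not settle our question, because they (a) treat a fixed number of queues, in \cite{hn} and \cite{hlh} under a unique Lagrange multiplier, which fails once two identical users have a positive multiplier, or (b) bound totals over a finite horizon, or (c) do not control the queues dynamically.

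We use a feature of the pricing problem: every demand curve is nonincreasing in the same price. Hence the effect of the market on all users can be controlled through one empirical distribution of prices per slot. With $\Lm\le L$ and $\wm\le w$, our results are the following.
\begin{itemize}
\item An online algorithm, \tsf{PSA}, with normalized welfare loss $\epsilon$, deficit $O((\tau TL+w\log N)/\epsilon)$ for each user, and total deficit $O(N\tau TL/\epsilon)$. The deficit bounds hold on every sample path. They involve neither $\gamma$, nor the number of market states, nor the size of a feasibility margin.
\item Lower bounds that match both deficit bounds up to absolute constants.
\item The optimal welfare, up to $o(N)$, when each deficit is capped at $x\ln N$ and there are finitely many user types.
\item A counterexample to (\ref{eq:old}), and a simple variant of \tsf{WMA} that attains its order without the factor $\gamma^2$.
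\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:alg} builds the algorithm. The performance results are in Section~\ref{sec:analysis}, and Section~\ref{sec:conc} concludes. Longer proofs are in the appendices.

\section{System model}\label{sec:model}
Day $k=0,1,\dots$ consists of the slots $t_k+t$, where $t_k=kT$ and $0\le t<T$.

\subsection{Power procurement model}
Before day $k$, the company observes a market state $S(k)\in\{1,\dots,M\}$. It specifies the day-ahead prices $\beta(k,t)$ and the means of the real-time prices $\alpha(k,t)$. All these prices lie in $[0,\dm]$. The company announces a vector $\bv p(k)$ from a compact set $\mathcal P\subset\mathbb R_+^T$ and buys base-power $B(k,t)\ge0$. If the total load is $L(k,t)$ and the renewable supply is $X(k,t)$, the slot costs
\[
\beta(k,t)B(k,t)+\alpha(k,t)\,[L(k,t)-B(k,t)-X(k,t)]^+ .
\]
The supply is i.i.d. over days, independent of the market, and has a known law.

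The states form an irreducible aperiodic Markov chain. Its transition matrix $P$ and stationary law $\pi$ are unknown to the company. The \emph{mixing time} $\tau$ is the least positive integer with $P^\tau(i,j)\ge\pi_j/2$ for all $i,j$. For i.i.d. states, $\tau=1$. The same inequality holds for all higher powers of $P$, and the total variation distance to $\pi$ after $m$ steps is at most $2^{-\lfloor m/\tau\rfloor}$. Thus, for any initial state, any $\ell$ distinct days $k_i$, and any $f$ with values in $[0,1]$,
\begin{equation}\label{eq:mix}
\Big|\sum_{i=1}^{\ell}\E f(S(k_i))-\ell\sum_j\pi_jf(j)\Big|\le2\tau .
\end{equation}

\subsection{User demand model}
User $n$ has a continuous nondecreasing utility $U_n(\cdot,t)$, which need not be concave. At price $p$, the user plans the load $\Ld(p,t)$, the smallest maximizer of $\E U_n(L+w_n(k,t),t)-pL$ over $L\in[L_n^{\mathsf{min}}(t),L_n^{\mathsf{d,max}}]$. Adding the optimality inequalities for two prices shows that $\Ld(p,t)$ is nonincreasing in $p$. The actual load is
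\[
L_n(k,t)=\Ld(p(k,t),t)+w_n(k,t)\in[0,\Lm].
\]
The noise has mean zero and $|w_n(k,t)|\le\wm$. The vectors $(w_n(k,t))_n$ are independent over slots, have laws that depend only on $t$, and are independent of the market and the supply. Any dependence between users is allowed. As in \cite{hwr}, the company knows the utilities and the noise laws, and uses all consumption before $t_k$ when it sets $\bv p(k)$.

The QoU requirement is that the time average of $\E L_n(k,t)$ has lower limit at least $\La$. The deficit queue starts at $0$ and obeys
\begin{equation}\label{eq:Q}
Q_n(t_k+t+1)=[Q_n(t_k+t)-L_n(k,t)]^++\La .
\end{equation}
At the end of any interval of slots, $Q_n$ is at least the sum of $\La-L_n$ over the interval. Hence a bounded queue implies QoU.

\begin{assumption}\label{as:1}
$\bv 0\in\mathcal P$, and $s_n\triangleq\sum_t\Ld(0,t)-T\La$ satisfies $s_n>0$ and $s_n\ge T\wm$.
\end{assumption}
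\begin{assumption}\label{as:2}
A vector of $\mathcal P$ stays in $\mathcal P$ when any of its entries are set to zero.
\end{assumption}

Assumption~\ref{as:1} says that a day of free power meets every target. The argument for (\ref{eq:old}) in \cite{hwr} uses this property in every slot. We assume it throughout. Assumption~\ref{as:2} holds for every product set containing $\bv 0$, such as $[0,p_{\mathsf{max}}]^T$.

Define the \emph{shortfall} $d_{n,t}(p)=\Ld(0,t)-\Ld(p,t)$, which is nondecreasing in $p$ and lies in $[0,\Lm]$. Put $D_n(\bv p)=\sum_td_{n,t}(p_t)$ and $\omega_n(k)=\sum_tw_n(k,t)$. The net deficit of day $k$ is
\[
Y_n(k)=T\La-\sum_tL_n(k,t)=D_n(\bv p(k))-s_n-\omega_n(k).
\]
Let $q_n(0)=0$ and $q_n(k+1)=[q_n(k)+Y_n(k)]^+$. Then $q_n(k)$ is the largest sum of $Y_n$ over a possibly empty interval of days ending with day $k-1$. Similarly, unrolling (\ref{eq:Q}) bounds $Q_n$ by $\La$ plus the largest sum of $\La-L_n$ over an interval of slots ending at the present. Such an interval consists of whole days and at most $2T-2$ other slots. Therefore
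\begin{equation}\label{eq:Qq}
Q_n(t_k+t)\le q_n(k)+2T\La .
\end{equation}

\subsection{Utility company objective}
The welfare of a day is total utility minus total cost. For a causal, possibly randomized policy $\Pi$, let $W^\Pi$ be the lower limit of the average expected daily welfare. Let $W^*$ be its supremum over policies that meet QoU. We measure losses in units of
\[
\Delta\triangleq\dm T\sum_n\Lm ,
\]
the cost of one day of peak load at the highest market price. The goal is $W^\Pi\ge W^*-\epsilon\Delta$ with the smallest possible deficits.

\section{Algorithm design}\label{sec:alg}
The algorithm has three parts. A \emph{plan} proposes prices that meet the targets on average. A \emph{filter} cancels a proposal when high prices have recently been too frequent. A \emph{guard} inserts a day of free power when noise has pushed some users too far behind.

\subsection{The static plan}
Let $h_{j,t}(p)$ be the expected welfare of slot $t$ in state $j$ at price $p$, when the base-power minimizes the expected cost. (The minimizer is given in \cite[Lemma~1]{hwr}.) Define the \emph{gain} $g_{j,t}(p)=h_{j,t}(p)-h_{j,t}(0)$, and put $g_j(\bv p)=\sum_tg_{j,t}(p_t)$ and $W_0=\sum_{j,t}\pi_jh_{j,t}(0)$. Lowering a price to zero does not reduce utility, and the extra load can be bought day-ahead. Hence
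\begin{equation}\label{eq:g}
g_{j,t}(p)\le\dm\sum_nd_{n,t}(p)\le\Delta/T .
\end{equation}
A \emph{plan} assigns a distribution $x_j$ on $\mathcal P$ to each state. For a state law $\mu$ and budgets $\bv c\ge0$, define
\[
G(\mu,\bv c)=\sup\Big\{\sum_j\mu_j\E_{x_j}g_j(\bv p):\ \sum_j\mu_j\E_{x_j}D_n(\bv p)\le c_n\ \ \forall n\Big\}.
\]
For $\bv c=\bv s$, this is the static benchmark of \cite[Theorem~1]{hwr}, written as a packing problem.

\begin{lemma}\label{lem:static}
(a) $0\le G\le\Delta$, $G$ is nondecreasing in $\bv c$, and $G(\mu,z\bv c)\ge zG(\mu,\bv c)$ for $z\in[0,1]$. It suffices to use finitely supported plans with $g_j\ge0$ on the support of $x_j$.

(b) $|G(\mu,\bv c)-G(\mu',\bv c)|\le\Delta\|\mu-\mu'\|_1$.

(c) If $c_n>0$ and $\limsup_K\frac1K\sum_{k<K}\E D_n(\bv p(k))\le c_n$ for all $n$ under $\Pi$, then $W^\Pi\le W_0+G(\pi,\bv c)$. In particular, $W^*\le W_0+G(\pi,\bv s)$. $\Diamond$
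\end{lemma}
\begin{IEEEproof}
Given in Appendix A.
\end{IEEEproof}

\subsection{The price filter}
The filter has a parameter $b\ge2$. It reads numbers $u_1,u_2,\ldots\in(0,1]$ and accepts or vetoes each on arrival. These numbers will be ranks of prices, with small ranks for high prices.

Every input $u\le1/b$ is vetoed. In addition, there is one \emph{level} for each $a\in\{1,\frac12,\frac14,\dots\}$ with $a>1/b$. Its budget is $b_a=b\sqrt a\ge1$, so that $\sum_ab_a\le3.5b$. Each level reads all inputs, whatever the other levels do. It alternates between two phases, beginning with a run.
\begin{itemize}
\item \emph{Run:} The level vetoes nothing. It tracks $Z(v)=\sum_k(\one\{u_k\le v\}-v)$, summed over the current run. The run ends just after the first input that makes $\sup_{0<v\le a}|Z(v)|>b_a$.
\item \emph{Rest:} Among the next $\lceil16b_a/a\rceil$ inputs, the level vetoes those that are at most $a$.
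\end{itemize}
To \emph{close} the filter, we append $r=\lceil16b^{3/2}\rceil$ steps in which no level runs and nothing is accepted. No rest is longer than $r$.

The first lemma holds for every input sequence.

\begin{lemma}\label{lem:det}
Suppose the filter reads a finite sequence and is then closed. Let $f:(0,1]\to[0,1]$ be a nonincreasing, left-continuous step function, and let $I$ be an interval of steps. Then
\[
\sum_{k\in I\text{ accepted}}f(u_k)-|I|\int_0^1f(u)\,du\le28b .
\]
The bound is $14b$ if $I$ contains the first or the last step, and $0$ if it contains both. $\Diamond$
\end{lemma}

The second lemma says that vetoes are rare when the inputs are nearly uniform.

\begin{lemma}\label{lem:prob}
Let $S_1,S_2,\dots$ be the market states on a deterministic increasing sequence of days, with any law for $S_1$. Given the states, let the $u_k$ be independent with laws $\nu_{S_k}$. Suppose that $F(v)=\sum_j\pi_j\nu_j((0,v])$ satisfies $|F(v)-v|\le b^{-2}$ for all $v\in(0,1]$. Then the expected number of vetoes among the first $\ell$ inputs is at most $C_0(\tau\ell/b+b)$, where $C_0\ge1$ is an absolute constant. $\Diamond$
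\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix B.
\end{IEEEproof}

The filter enforces a leaky-bucket constraint \cite{cruz} for every threshold at once. Rejecting a few samples to regularize an empirical distribution is the idea of online thinning \cite{dfgr}, \cite{bs}. Those works bound a two-sided discrepancy, and their bounds grow with the length of the sequence. We need only one side, but uniformly over all time windows. The levels serve users with small $s_n$, who recover slowly from a rare high price. The long rests that they need occur at small $a$, where few inputs are vetoed.

\subsection{The noise guard}
Fix $\epsilon\in(0,1]$ and parameters $\theta_n>0$. Define
\[
\kappa_n=\frac1{\theta_n}\ln\E e^{-\theta_n\omega_n(0)},\qquad
\rho_n=\frac12\Big(\frac1N+\frac{\Lm}{\sum_mL_m^{\mathsf{max}}}\Big).
\]
The quantity $\kappa_n$ is the effective bandwidth \cite{kelly} of $-\omega_n$. Since $\omega_n$ has mean zero and $|\omega_n|\le s_n$, we have $0\le\kappa_n<s_n$. Put $\chi=\max_n\kappa_n\max(\theta_n,1/s_n)$ and $\Gamma=e(1+2\chi/\epsilon)$.

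The guard keeps queues $R_n$ with $R_n(0)=0$. Day $k$ is \emph{regular} if $\sum_n\rho_ne^{\theta_nR_n(k)}\le\Gamma$, and is a \emph{relief} day otherwise. The update is
\begin{equation}\label{eq:R}
R_n(k+1)=\begin{cases}[R_n(k)-\omega_n(k)-\kappa_n]^+&\text{on a regular day},\\ [R_n(k)-\omega_n(k)-s_n]^+&\text{on a relief day}.\end{cases}
\end{equation}
Thus the set of relief days is a function of the noise alone.

\begin{lemma}\label{lem:guard}
The expected number of relief days among the first $K$ days is at most $\epsilon K$. $\Diamond$
\end{lemma}
\begin{IEEEproof}
Given in Appendix C.
\end{IEEEproof}

\subsection{The algorithm}
The regular days are grouped into epochs $i=1,2,\dots$. Epoch $i$ has $2^i$ \emph{planned} days followed by $r$ \emph{closing} days. Relief days advance neither the epoch nor the filters. As in \cite{hlh} and \cite{awy}, we plan with empirical statistics.

\medskip
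\noindent\underline{\tsf{Price Shaping Algorithm (PSA):}}
\begin{itemize}
\item \underline{\textbf{When epoch $i$ begins:}} Let $\hat\pi$ be the empirical law of all states seen so far, including the current one. Choose a plan as in Lemma~\ref{lem:static}(a) that is feasible for $G(\hat\pi,\bv s-\bv\kappa)$ and within $\Delta/i$ of optimal. Unseen states get the price $\bv0$. Let $\phi_t$ be the law of $p_t$ under $\sum_j\hat\pi_jx_j$. Give each atom $p$ of $\phi_t$ the \emph{rank interval} $\big(\phi_t((p,\infty)),\,\phi_t([p,\infty))\big]$. Start a new filter for each $t$.
\item \underline{\textbf{On day $k-1$:}}
\begin{itemize}
\item If day $k$ is a relief or closing day, announce $\bv0$.
\item Otherwise, draw $\tilde{\bv p}$ from $x_{S(k)}$. For each $t$, draw a rank uniformly from the rank interval of $\tilde p_t$, or take rank $1$ if $\hat\pi_{S(k)}=0$. Feed it to filter $t$. Announce $\tilde p_t$ if it is accepted and $0$ if it is vetoed.
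\item Buy the cost-minimizing base-power for the announced prices.
\end{itemize}
\item \underline{\textbf{On day $k$:}} Buy any missing power in real time, observe the loads, and update (\ref{eq:R}). $\Diamond$
\end{itemize}

The static problem is solved $O(\log K)$ times in $K$ days. For a product of finite price menus it is a linear program of polynomial size.

\section{Performance Analysis}\label{sec:analysis}
We first show that (\ref{eq:old}) needs repair. On day $k$, \tsf{WMA} maximizes $\eta g_{S(k)}(\bv p)-\sum_nQ_n(t_k)D_n(\bv p)$. The argument in \cite{hwr} compares the values of the queue term and the cost term, and concludes that their difference increases with the load. That conclusion requires a comparison of their increments.

\begin{prop}\label{prop:counter}
For every $N\ge2$ and $\xi\in(0,\frac12]$, there is a system that satisfies the assumptions of \cite{hwr}, with $T=\dm=1$, $\gamma=2$ and $\La\le\frac32$, in which \tsf{WMA} with any $\eta\ge8$ has $\sup_kQ_1(k)>\eta(N-1)/(16\xi)$ on every sample path. In particular, (\ref{eq:old}) fails for $\xi\le1/160$. $\Diamond$
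\end{prop}
\begin{IEEEproof}
Given in Appendix E.
\end{IEEEproof}

The following theorem is our main result. For a user with $\wm=0$, we have $R_n\equiv0$ and $\theta_n$ may be chosen freely.

\begin{theorem}\label{thm:main}
(\tsf{PSA} with i.i.d. or Markov market prices) Under Assumptions~\ref{as:1} and~\ref{as:2}, \tsf{PSA} with $b\ge2$, $\epsilon\in(0,1]$ and $\theta_n=\epsilon/\wm$ achieves
\begin{equation}\label{eq:mainW}
W^{\tsf{PSA}}\ge W^*-(C_0\tau/b+2\epsilon)\Delta .
\end{equation}
On every sample path and at all times,
\begin{align}
Q_n&\le30bT\Lm+\frac{\wm}{\epsilon}(\ln N+3)\qquad\forall n,\label{eq:mainQ}\\
\sum_nQ_n&\le\Big(30bT+\frac3\epsilon\Big)\sum_n\Lm .\quad\Diamond\label{eq:mainS}
\end{align}
\end{theorem}

Running \tsf{PSA} with $\epsilon/4$ in place of $\epsilon$ and with $b=2C_0\tau/\epsilon$ gives the loss $\epsilon\Delta$ and the bounds announced in the introduction. An upper bound on $\tau$ is needed only for this tuning.

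To compare with \cite{hwr}, let $\tau=1$ and choose $\eta$ so that the loss bound of \tsf{WMA} equals $\epsilon\Delta$. By the Cauchy--Schwarz inequality, the right side of (\ref{eq:old}) is then at least $\gamma^2T\sum_n\Lm/(2\epsilon)$. This is also the only bound that (\ref{eq:old}) offers to an individual user. Thus (\ref{eq:mainS}) removes the factor $\gamma^2$. For users with peak load $L$, (\ref{eq:mainQ}) replaces $N\gamma^2TL/\epsilon$ by $(TL+w\log N)/\epsilon$.

If Assumption~\ref{as:2} fails, we can announce $\bv0$ whenever any slot is vetoed. This only lowers the shortfalls, and a veto now costs at most $\Delta$ instead of $\Delta/T$. The theorem then holds with $T\tau$ in place of $\tau$ in (\ref{eq:mainW}).

We prove the deficit bounds here. The welfare bound rests on the next lemma, which is proved in Appendix D.

\begin{lemma}\label{lem:welfare}
For any $\theta_n>0$, we have $W^{\tsf{PSA}}\ge W_0+G(\pi,\bv s-\bv\kappa)-(C_0\tau/b+\epsilon)\Delta$. $\Diamond$
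\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
In steps (I) and (II), the $\theta_n$ are arbitrary. Let $I$ be an interval of days ending with day $k-1$, and let $I'$ be its set of regular days. Since $D_n=0$ on relief days,
\[
\sum_{l\in I}Y_n(l)=\sum_{l\in I'}\big[D_n(\bv p(l))-(s_n-\kappa_n)\big]
+\sum_{l\in I}\big[-\omega_n(l)-\kappa_n\one\{l\in I'\}-s_n\one\{l\notin I'\}\big].
\]

(I) Consider the first sum. In a given epoch, the rank intervals of slot $t$ partition $(0,1]$. Let $f_t$ equal $d_{n,t}(p)/\Lm$ on the rank interval of $p$. Higher prices have smaller ranks, so $f_t$ is as in Lemma~\ref{lem:det}. Feasibility of the plan gives $\Lm\sum_t\int f_t\le s_n-\kappa_n$. The shortfall of a slot is at most $\Lm f_t(u)$ if its rank $u$ is accepted, and is zero otherwise.

The set $I'$ either lies within one epoch, or consists of a final segment of an epoch, some whole epochs, and an initial segment of an epoch. In both cases, Lemma~\ref{lem:det} bounds the first sum by $28bT\Lm$.

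(II) By (\ref{eq:R}), the second sum is at most $R_n(k)$. Let $k'\le k$ be the last regular day, which exists because day $0$ is regular. The queue $R_n$ grows by at most $T\wm$ on day $k'$ and does not grow on relief days. With (\ref{eq:Qq}), we obtain
\begin{equation}\label{eq:general}
Q_n(t_k+t)\le28bT\Lm+2T\La+T\wm+R_n(k'),\qquad\sum_n\rho_ne^{\theta_nR_n(k')}\le\Gamma .
\end{equation}

(III) Now let $\theta_n=\epsilon/\wm$. Hoeffding's lemma gives $\ln\E e^{-\theta_n\omega_n}\le T(\theta_n\wm)^2/2$. Hence $\theta_n\kappa_n\le\epsilon^2T/2$ and $\kappa_n\le\epsilon s_n/2$. It follows that $\Gamma\le e(2+\epsilon T)$ and $\ln(2\Gamma)\le3+\epsilon T$. Since $\rho_n\ge1/(2N)$,
\[
R_n(k')\le\frac{\wm}{\epsilon}(\ln N+3)+T\wm .
\]
Assumption~\ref{as:1} gives $\La+\wm\le\Lm$, and (\ref{eq:mainQ}) follows.

Next, $\theta_nR_n\ge\epsilon R_n/\Lm$ and $2\rho_n\ge\Lm/\sum_mL^{\mathsf{max}}_m$. By Jensen's inequality,
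\[
\exp\Big(\epsilon\sum_nR_n(k')\Big/\sum_n\Lm\Big)\le2\Gamma .
\]
Thus $\sum_nR_n(k')\le(3/\epsilon+T)\sum_n\Lm$, and summing (\ref{eq:general}) gives (\ref{eq:mainS}).

Finally, Lemma~\ref{lem:static} gives $W_0+G(\pi,\bv s-\bv\kappa)\ge W_0+(1-\epsilon/2)G(\pi,\bv s)\ge W^*-\epsilon\Delta/2$. With Lemma~\ref{lem:welfare}, this proves (\ref{eq:mainW}).
\end{IEEEproof}

No policy improves on these orders in the worst case, even if it knows all the statistics and bounds only expected deficits.

\begin{theorem}\label{thm:lower}
(Lower bound) There is an absolute constant $c>0$ with the following property. Let $N\ge4$, $T\ge1$ and $\tau\ge1$ be integers, let $L>0$, and let $0\le w\le L/8$. There is a system satisfying both assumptions, with $\Lm\le L$, $\wm=w$ and mixing time at most $\tau$, in which for all $\epsilon\in(0,1/400]$ every policy with $W^\Pi\ge W^*-\epsilon\Delta$ has
\[
\sup_{k,t}\E\max_nQ_n(t_k+t)\ge c\,\frac{\tau TL+w\ln N}{\epsilon},\qquad
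\sup_{k,t}\E\sum_nQ_n(t_k+t)\ge c\,\frac{N\tau TL}{\epsilon}.\quad\Diamond
\]
\end{theorem}
\begin{IEEEproof}
Given in Appendix E.
\end{IEEEproof}

For large populations we can go beyond worst-case orders. Fix the market chain, the set $\mathcal P$, and finitely many user types that satisfy both assumptions. Take equally many users of each type, with noise independent across users. The renewable supply may depend on $N$ in any way, and $W_0$ and $G$ refer to the $N$-user system. Let $W^*(\bar Q)$ be the supremum of $W^\Pi$ over policies that almost surely keep every $Q_n\le\bar Q$ at all times. Let $\bv\kappa(\theta)$ denote $\bv\kappa$ when all $\theta_n=\theta$.

\begin{theorem}\label{thm:limit}
(Exact tradeoff for large populations) For every $x>0$, as $N\to\infty$,
\[
W^*(x\ln N)=W_0+G\big(\pi,\bv s-\bv\kappa(1/x)\big)+o(N),
\]
and \tsf{PSA} with suitable parameters attains this value up to $o(N)$. $\Diamond$
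\end{theorem}
\begin{IEEEproof}
Given in Appendix F.
\end{IEEEproof}

Thus, per user, the cap $x\ln N$ costs asymptotically as much as raising each target from $\La$ to $\La+\kappa_n(1/x)/T$. Fluctuations of the market add no cost at this scale.

Unlike \tsf{WMA}, \tsf{PSA} has a learning period. We end with a variant of \tsf{WMA} that has none, at the cost of a term $TL\log N$ in place of $TL+w\log N$. It uses an exponential potential, in the manner of \cite{neely07}, \cite{djsw} and \cite{ad}. Let $\Psi(y)=e^y-1-y$ for $y\ge0$ and $\Psi(y)=0$ for $y<0$. Put
\[
\vartheta_n=\frac{\epsilon}{T\Lm},\qquad V_n(q)=\frac{\Delta\rho_n}{\vartheta_ns_n}\Psi(\vartheta_nq),\qquad
\lambda_n(k)=\frac{V_n(q_n(k)+T\Lm)-V_n(q_n(k)-2s_n)}{T\Lm+2s_n}.
\]
If $\Phi(k)\triangleq\sum_n\rho_ne^{\vartheta_nq_n(k)}>3$, the variant announces $\bv0$. Otherwise it maximizes $g_{S(k)}(\bv p)-\sum_n\lambda_n(k)D_n(\bv p)$ over $\mathcal P$. As in \cite{hwr}, we take the maximum to be attained. Any optimization error adds to the welfare loss.

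\begin{theorem}\label{thm:exp}
(Exponential weights) Suppose the market is i.i.d., Assumption~\ref{as:1} holds, and $0<\epsilon\le1/3$. For every $K$, the average expected welfare of this variant over the first $K$ days is at least $W^*-5\epsilon\Delta$. At all times,
\[
Q_n\le\Big(2+\frac{\ln(10N)}{\epsilon}\Big)T\Lm,\qquad\sum_nQ_n\le\Big(2+\frac{\ln10}{\epsilon}\Big)T\sum_n\Lm.\quad\Diamond
\]
\end{theorem}
\begin{IEEEproof}
Given in Appendix G.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
We have shown that the smallest deficit that can be promised to every user, at welfare loss $\epsilon\Delta$, is of order $(\tau TL+w\log N)/\epsilon$ in the worst case. The population size enters only through the consumption noise, and for large populations its cost is given by an effective bandwidth. Our proof gives a large value of $C_0$, and we have not evaluated \tsf{PSA} numerically. We also leave open whether the optimal dependence on $T$ can be reached without Assumption~\ref{as:2}.

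\section*{Appendix A -- Proof of Lemma~\ref{lem:static}}
(a) The price $\bv0$ has $g_j=D_n=0$, and all $D_n$ are nonnegative. With (\ref{eq:g}), this gives $0\le G\le\Delta$. Monotonicity is clear, and mixing a plan with $\bv0$ gives the scaling inequality. The mean of the bounded vector $(g_j,D_1,\dots,D_N)$ lies in the convex hull of its range, so finite supports suffice. Prices with $g_j<0$ can be replaced by $\bv0$.

(b) Take a plan feasible for $\mu$. In a state with $\mu'_j>0$, follow it with probability $\min(1,\mu_j/\mu_j')$ and use $\bv0$ otherwise. The new plan is feasible for $\mu'$, and its value is lower by at most $\Delta\sum_j(\mu_j-\mu_j')^+$. The other direction is symmetric.

(c) Average the joint laws of $(S(k),\bv p(k))$ over $k<K$. This gives a state law $\pi_K\to\pi$ and a plan feasible for the budgets $(1+o(1))\bv c$. By (a) and (b), its value is at most $G(\pi,\bv c)+o(1)$. The average expected welfare is at most this value plus $W_0+o(1)$. QoU is exactly the hypothesis with $\bv c=\bv s$. \hfill$\blacksquare$

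\section*{Appendix B -- Proofs of Lemmas~\ref{lem:det} and~\ref{lem:prob}}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:det}]
Fix a level $a$ and $v\in(a/2,a]$. Charge step $k$ the amount $\one\{v/2<u_k\le v\}-v/2$ if the level is running, and $-v/2$ otherwise. The number of accepted inputs of $I$ in $(v/2,v]$ is at most $|I|v/2$ plus the total charge of $I$.

Within a run, the partial sums of the charges are $Z(v)-Z(v/2)$. Their absolute values are at most $2(b_a+1)\le4b_a$. Each run is followed by at least $16b_a/a$ resting or closing steps, whose total charge is at most $-4b_a$. Call a run together with all the non-running steps that follow it a \emph{cycle}. A whole cycle has charge at most $0$. An initial or final segment of a cycle has charge at most $4b_a$, and any segment has charge at most $8b_a$. Hence the charge of $I$ is at most $8b_a$, $4b_a$ and $0$ in the three cases of the lemma.

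Now fix $u\in(0,1]$, and split $(0,u]$ into the intervals $(v_l/2,v_l]$ with $v_l=u2^{-l}$, $l\ge0$. Those with $v_l\le1/b$ contain no accepted input. The other $v_l$ belong to distinct levels. Summing over $l$ and using $\sum_ab_a\le3.5b$ proves the lemma for $f=\one_{(0,u]}$. A general $f$ is a nonnegative combination of such indicators with total weight at most $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:prob}]
Write $\|\cdot\|$ for the supremum over $0<v\le a$. We first show that, for every integer $h\ge1$ and every initial law,
\begin{equation}\label{eq:max}
\E\max_{m\le\tau h}\Big\|\sum_{k\le m}\big(\one\{u_k\le v\}-F(v)\big)\Big\|\le2\tau+17\tau\sqrt{hF(a)} .
\end{equation}

Split the indices into $\tau$ residue classes of $h$ terms each. Within a class, consecutive states are at least $\tau$ days apart. So each transition can be generated by a fair coin: on heads, draw a fresh state from $\pi$, and on tails, apply a residual kernel that preserves $\pi$. The heads cut the class into pieces. The initial piece has mean length at most $2$, so it contributes at most $2$ in expectation.

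Condition on the coins. The later pieces are independent, and each state in them has law $\pi$. Let piece $i$ have length $\ell_i$, and let $A_i(v)$ count its inputs that are at most $v$. Then $\E A_i(v)=\ell_iF(v)$ and $\E A_i(a)^2\le\ell_i^2F(a)$. Put $\sigma^2=F(a)\sum_i\ell_i^2$. A piece that is unfinished at time $m$ contributes at most $\max_i\max(A_i(a),\ell_iF(a))$, whose mean is at most $\sqrt2\sigma$.

For the finished pieces, let $e_i$ be independent fair signs. We use L\'evy's inequality, $\E\max_l\|\sum_{i\le l}e_iy_i\|\le2\E\|\sum_ie_iy_i\|$, which holds for fixed vectors $y_i$ in any normed space \cite{lt}. Symmetrization by an independent copy, followed by this inequality, gives
\[
\E\max_l\Big\|\sum_{i\le l}(A_i-\E A_i)\Big\|\le2\E\max_l\Big\|\sum_{i\le l}e_iA_i\Big\|\le4\E\Big\|\sum_ie_iA_i\Big\| .
\]
Given the inputs, discard the pieces with $A_i(a)=0$. Let $v_i$ be chosen uniformly among the inputs of piece $i$ that are at most $a$. Then $A_i(v)$ is the mean of $A_i(a)\one\{v_i\le v\}$ for $v\le a$. Apply Jensen's inequality, sort the $v_i$, and apply L\'evy's inequality on the real line. This gives
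\[
\E\Big\|\sum_ie_iA_i\Big\|\le\E\sup_v\Big|\sum_ie_iA_i(a)\one\{v_i\le v\}\Big|\le2\E\Big(\sum_iA_i(a)^2\Big)^{1/2}\le2\sigma .
\]
Two terms of the class at distance $l$ share a piece with probability $2^{-l}$. Hence $\E\sum_i\ell_i^2\le3h$, and the class contributes at most $2+(8+\sqrt2)\sqrt{3hF(a)}$. Summing over the classes proves (\ref{eq:max}).

We now count vetoes. We may assume $b\ge144\tau$, since otherwise the claim holds with $C_0=144$. By (\ref{eq:mix}), the expected number of inputs that are at most $\tau/b$ is at most $2\tau\ell/b+2\tau$. This covers the automatic vetoes and all levels $a\le\tau/b$.

Let $a>\tau/b$. Then $b_a\ge12\tau$ and $F(a)\le2a$. Take $h=\lfloor(b/(100\tau))^2\rfloor$ and $H=\tau h$, so that $b^2/(20000\tau)\le H\le b^2$. Condition on the past at the start of a run, and continue the sum defining $Z$ for $H$ steps. By (\ref{eq:max}), the maximum of $\|Z\|$ over these steps has mean at most
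\[
2\tau+Hb^{-2}+17\tau\sqrt{2ah}\le3\tau+b_a/4\le b_a/2 .
\]
By Markov's inequality, each run lasts more than $H$ steps with conditional probability at least $1/2$. At most $\ell/H+1$ such long runs start in $\ell$ steps. So the expected number of runs that start is at most $2(\ell/H+1)$, and the same bound holds for rests.

By (\ref{eq:mix}), given the past, a rest makes at most $2a\lceil16b_a/a\rceil+2\tau\le33b_a$ vetoes on average. The sum over levels is at most $231b(\ell/H+1)$. The lower bound on $H$ completes the proof.
\end{IEEEproof}

\section*{Appendix C -- Proof of Lemma~\ref{lem:guard}}
If $\chi=0$, then all $\omega_n$ vanish and there are no relief days. Suppose $\chi>0$. The function $\Psi$ of Section~\ref{sec:analysis} is convex and nondecreasing. For all real $y$, it satisfies $\Psi(y^+)=\Psi(y)\le e^y-1-y$ and $\Psi'(y)\ge e^y-1$. Put $y_n=\theta_nR_n(k)$ and $z_n=\min(1,\theta_ns_n)$, and define $V(k)=\sum_n\rho_n\Psi(y_n)/z_n$. Expectations below are conditional on the past.

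On a regular day, the definition of $\kappa_n$ gives
\[
\E\Psi(y_n-\theta_n\omega_n-\theta_n\kappa_n)\le\Psi(y_n)+\theta_n\kappa_n .
\]
So the drift of $V$ is at most $\chi$.

On a relief day, $s_n+\omega_n$ lies in $[0,2s_n]$ and has mean $s_n$. By convexity,
\[
\E\Psi\big(y_n-\theta_n(s_n+\omega_n)\big)\le\tfrac12\Psi(y_n)+\tfrac12\Psi(y_n-2\theta_ns_n)\le\Psi(y_n)-\tfrac{z_n}2(e^{y_n-1}-1).
\]
So the drift is at most $-(\Gamma/e-1)/2=-\chi/\epsilon$. Sum over $K$ days and use $V(K)\ge0=V(0)$. \hfill$\blacksquare$

\section*{Appendix D -- Proof of Lemma~\ref{lem:welfare}}
The prices of a day are independent of that day's noise. Hence $W^{\tsf{PSA}}-W_0$ is the lower limit of the average of $\E g_{S(k)}(\bv p(k))$. To bound this gain, condition on the entire noise sequence. The regular days become deterministic, and the law of the market is unchanged. Write $G=G(\pi,\bv s-\bv\kappa)$.

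Let $\zeta_i=\|\hat\pi-\pi\|_1$ in epoch $i$. This estimate uses at least $i$ days. By the ergodic theorem, its conditional mean tends to $0$ as $i\to\infty$, uniformly in the noise. The same then holds for the probability that $\zeta_i>b^{-2}$.

Now condition also on the history at the start of epoch $i$, and consider its first $\ell\le2^i$ days. By Lemma~\ref{lem:static}(b) and $0\le g_j\le\Delta$, the value of the plan under $\pi$ is at least $G-(2\zeta_i+1/i)\Delta$. By (\ref{eq:mix}), the expected gain of the proposed prices is at least $\ell$ times this value, minus $2\tau\Delta$.

Let $\nu_j$ be the law of the rank of slot $t$ in state $j$. By construction, $\sum_j\hat\pi_j\nu_j$ is uniform, so $|F(v)-v|\le\zeta_i$. If $\zeta_i\le b^{-2}$, Lemma~\ref{lem:prob} applies to each of the $T$ filters. Otherwise each filter makes at most $\ell$ vetoes. By (\ref{eq:g}), a veto costs at most $\Delta/T$. The expected gain of the $\ell$ days is therefore at least
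\[
\ell G-\ell\Delta\Big(\frac{C_0\tau}{b}+2\zeta_i+\frac1i+\one\{\zeta_i>b^{-2}\}\Big)-(2\tau+C_0b)\Delta .
\]

The first $K$ days meet $O(\log K)$ epochs and contain $O(r\log K)$ closing days. Closing and relief days have gain zero. If $K'$ of the $K$ days are regular, the expected total gain given the noise is thus at least $K'G-KC_0\tau\Delta/b-o(K)\Delta$. The $o(K)$ term depends only on $b$ and the market chain. Finally, $\E K'\ge(1-\epsilon)K$ by Lemma~\ref{lem:guard}, and $0\le G\le\Delta$. \hfill$\blacksquare$

\section*{Appendix E -- Proofs of Proposition~\ref{prop:counter} and Theorem~\ref{thm:lower}}
Both proofs use the following systems. Let $\mathcal P=\{0,1\}^T$. Each user has utility $U(y)=y-|y-L_0|/2$ and independent noise, uniform on $[-w,w]$ with $w\le L_0/2$. User $n$ has a \emph{swing} $\xi_n\ge w$, and
\[
L_n^{\mathsf{min}}=L_0/2,\qquad L_n^{\mathsf{d,max}}=L_0+2\xi_n,\qquad\Lm=L_0+2\xi_n+w .
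\]
The user plans $L_0$ at price $1$ and $L_0+2\xi_n$ at price $0$. The expected utility is higher by $\xi_n+w/4$ at price $0$.

A day is \emph{cheap} if $\alpha=\beta=0$ and \emph{expensive} if $\alpha=\beta=1$, so $\dm=1$. The supply is uniform on $[0,L_0/2]$. It never exceeds the load, so the least expected cost of a slot is $\beta$ times the mean net load. Consequently, price $0$ is better in a cheap slot and price $1$ is better in an expensive slot. In both cases, the welfare margin is at least $\frac34\sum_n\xi_n$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:counter}]
Let $T=L_0=1$ and $w=\xi/10$, and let every day be expensive. User $1$ has swing $\xi$ and target $1+\xi$. The others have swing $1/2$ and target $5/4$. All planned loads lie in $[1,2]$, so we may take $\gamma=2$. As \cite{hwr} requires, the noise and supply are continuous, actual loads are at least $L_n^{\mathsf{min}}$, and $L_n^{\mathsf{min}}<\La\le L_n^{\mathsf{d,max}}-w$.

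\tsf{WMA} chooses price $0$ only if $2\xi Q_1+\sum_{n\ge2}Q_n\ge3\eta(N-1)/8$. Suppose that $2\xi Q_1\le\eta(N-1)/8$ at all times on some sample path. Then price $0$ requires $\tilde Q\triangleq\max_{n\ge2}Q_n\ge\eta/4\ge2$. By (\ref{eq:Q}), $\tilde Q$ falls by at least $3/4-w$ on such a day. On any other day after the first, it rises by at most $1/4+w$. Since $\tilde Q\ge0$, the upper frequency of price $0$ is at most $1/4+w$.

The long-run average load of user $1$ is then at most $1+w+2\xi(1/4+w)\le1+0.7\xi$. This is below the target, so $Q_1\to\infty$, a contradiction. For $\xi\le1/160$, we obtain $\sup_kQ_1(k)>5N\eta$, whereas the right side of (\ref{eq:old}) is at most $4N\eta+3N/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $L_0=L/2$ and $\La=L_0+\xi_n$. There are $\lceil N/2\rceil$ \emph{large} users with swing $L/8$ and $\lfloor N/2\rfloor$ \emph{small} users with swing $w$. If $w=0$, we make all users large. The first day is cheap or expensive by a fair coin. On each later day, the state is redrawn by a fair coin with probability $1/\tau$, and is kept otherwise. The mixing time is at most $\tau$, because $(1-1/\tau)^\tau\le1/2$.

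The rule ``price $0$ when cheap, price $1$ when expensive'' maximizes the expected welfare of every slot and meets QoU. So it attains $W^*$. Each slot that deviates from it loses at least $3NL/64$, and $\Delta\le NTL$. The expected fraction of deviating slots under $\Pi$ therefore has upper limit at most $64\epsilon/3<22\epsilon$.

Hence, for every $m$, there is a window of slots $[im,(i+1)m)$ whose number $J$ of deviations has $\E J\le22\epsilon m$. Let $A$ be the number of expensive slots minus the number of cheap slots in this window. Let $\Omega_n$ be the sum of $-w_n$ over it. Then $A$ has mean zero and is independent of the noise. At the end of the window,
\begin{equation}\label{eq:window}
Q_n+2\xi_nJ\ge[\xi_nA+\Omega_n]^+ .
\end{equation}
Put $h=\lfloor(400\epsilon)^{-2}\rfloor$, so that $44\epsilon h\le0.11\sqrt h$ and $\sqrt h\ge1/(600\epsilon)$. We use Khintchine's inequality, $\E|\sum_ie_iy_i|\ge(\frac12\sum_iy_i^2)^{1/2}$ for independent fair signs $e_i$ \cite{szarek}.

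(I) \emph{Large users.} Take $m=T\tau h$. The redraws cut the $\tau h$ days into stretches of lengths $\ell_i$, and $A=T\sum_ie_i\ell_i$. The mean number of stretches is at most $2h$. The Khintchine, Cauchy--Schwarz and Jensen inequalities give $\E|A|\ge T\tau\sqrt h/2$. By symmetry, $\E A^+\ge T\tau\sqrt h/4$. Since $\E\Omega_n=0$, (\ref{eq:window}) gives, for every large user,
\[
\E Q_n\ge\frac L8\big(\E A^+-2\E J\big)\ge0.14\,\frac L8\,T\tau\sqrt h .
\]
This proves the bound on the sum, and the first term of the bound on the maximum.

(II) \emph{Small users.} Suppose $w>0$. Take $l=\lfloor\log_2\lfloor N/2\rfloor\rfloor\ge1$ and $m=lh$, and cut the window into $l$ blocks of $h$ slots. Let $\mathcal E$ be the event that some small user has a negative noise sum in every block, and let $n^*$ be the first such user. Then $\Pr(\mathcal E)\ge1-1/e$.

The magnitudes of the block sums are independent of their signs. By Jensen's and Khintchine's inequalities, each magnitude has mean at least $\frac w2\sqrt{h/2}$. Hence $\E[\one_{\mathcal E}\Omega_{n^*}]\ge0.22\,wl\sqrt h$, while $\E[\one_{\mathcal E}A]=0$. By (\ref{eq:window}),
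\[
\E\max_nQ_n\ge0.22\,wl\sqrt h-44\epsilon wlh\ge0.11\,wl\sqrt h .
\]
The larger of the bounds in (I) and (II) is at least their average, and the theorem follows.
\end{IEEEproof}

\section*{Appendix F -- Proof of Theorem~\ref{thm:limit}}
Here $\Delta$ is proportional to $N$. There are finitely many types, and each has $s_n-\kappa_n(1/x)>0$. So, by Lemma~\ref{lem:static}(a), changing these budgets by $o(1)$ changes $G$ by $o(N)$.

(I) \emph{Achievability.} Fix $x'\in(0,x)$, $b$ and $\epsilon$, and run \tsf{PSA} with $\theta_n=1/x'$. Then $\Gamma$ does not depend on $N$. By (\ref{eq:general}), $Q_n\le x'\ln N+O(1)\le x\ln N$ for large $N$. Lemma~\ref{lem:welfare} bounds the welfare. Let $N\to\infty$, and then let $b\to\infty$, $\epsilon\to0$ and $x'\to x$.

(II) \emph{Converse.} Take a policy with all $Q_n\le x\ln N$. We claim that for each type, uniformly in the policy,
\begin{equation}\label{eq:conv}
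\limsup_K\frac1K\sum_{k<K}\E D_n(\bv p(k))\le s_n-\kappa_n(1/x)+o(1).
\end{equation}
Lemma~\ref{lem:static}(c) then finishes the proof.

For a type without noise, (\ref{eq:conv}) is QoU. For any other type, put
\[
\Lambda(\theta)=\ln\E e^{-\theta\omega_n},\qquad y=\Lambda'(1/x),\qquad I=y/x-\Lambda(1/x)>0 .
\]
Fix $\zeta\in(0,1)$. By the lower bound in Cram\'er's theorem \cite{dz}, a sum of $H$ independent copies of $-\omega_n$ exceeds $H(y-\zeta)$ with probability at least $e^{-H(I+o(1))}$. Take $H=\lfloor(1-\zeta)\ln N/I\rfloor$, so that this probability is at least $N^{-1+\zeta-o(1)}$. The type has order $N$ independent users. So in any fixed window of $H$ days, this event occurs for one of them with probability $1-o(1)$.

All users of the type have the same function $D_n$. The cap on that user's queue therefore forces
\[
\sum_{k\text{ in the window}}\big(D_n(\bv p(k))-s_n\big)\le x\ln N-H(y-\zeta).
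\]
On the complementary event, we use $D_n\le T\Lm$. Averaging over consecutive windows bounds the left side of (\ref{eq:conv}) by $s_n+xI/(1-\zeta)-y+\zeta+o(1)$. Since $xI-y=-\kappa_n(1/x)$ and $\zeta$ is arbitrary, (\ref{eq:conv}) follows. \hfill$\blacksquare$

\section*{Appendix G -- Proof of Theorem~\ref{thm:exp}}
We have $|\vartheta_nY_n|\le\epsilon$ and $-2s_n\le Y_n\le T\Lm$. At price $\bv0$, every $Y_n\le0$. So $\Phi$ cannot grow while it exceeds $3$, and $\Phi\le3e^\epsilon<5$ always. The deficit bounds follow from (\ref{eq:Qq}) and the two lower bounds on $\rho_n$, as in step (III) of the proof of Theorem~\ref{thm:main}.

Let $V(k)=\sum_nV_n(q_n(k))$, and condition on the history before $S(k)$ is revealed. We show that
\begin{equation}\label{eq:dpp}
\E\big[g_{S(k)}(\bv p(k))-V(k+1)+V(k)\big]\ge G(\pi,\bv s)-5\epsilon\Delta .
\end{equation}

Suppose $\Phi(k)\le3$. The convex function $Y\mapsto V_n(q_n+Y)$ lies below its chord over $[-2s_n,T\Lm]$, whose slope is $\lambda_n\ge0$. On this interval, its derivative is Lipschitz with constant $\Delta\rho_n\vartheta_ne^{\vartheta_nq_n+\epsilon}/s_n$. At $Y=0$, the chord exceeds the function by at most $s_nT\Lm$ times this constant. Therefore
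\[
V(k+1)-V(k)\le\sum_n\lambda_nY_n+\epsilon e^\epsilon\Delta\Phi(k)\le\sum_n\lambda_nY_n+5\epsilon\Delta .
\]
The chosen price maximizes $g_{S(k)}-\sum_n\lambda_n(D_n-s_n)$. Comparing it with any plan feasible for $(\pi,\bv s)$ gives (\ref{eq:dpp}).

Suppose $\Phi(k)>3$. Then the gain is zero, $Y_n\le0$ and $\E Y_n=-s_n$. Since $\Psi'(y)\ge e^y-1$,
\[
V_n(q_n+Y_n)-V_n(q_n)\le\frac{\Delta\rho_n}{s_n}\,Y_n\,(e^{\vartheta_nq_n-\epsilon}-1).
\]
The drift of $V$ is thus at most $-\Delta(3e^{-\epsilon}-1)\le-\Delta\le-G(\pi,\bv s)$, and (\ref{eq:dpp}) holds again.

Sum (\ref{eq:dpp}) over $k<K$, use $V(K)\ge0=V(0)$, and apply Lemma~\ref{lem:static}(c). \hfill$\blacksquare$

\end{document}
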